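\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\Bobs}{\mathcal B_E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\title{One Loss Suffices on Every Mask:\\
Rational Decoding for Rank-One and Polynomial Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lou, Tian and Liu proved that the loss and gradient at one random query
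identify a signed rank-one array observed on cycle and theta blocks, and
left general masks open. We prove identification on every bipartite mask,
for every fixed target whose zero entries contain no cycle of length
divisible by four. No weaker condition on the graph of zero entries
suffices. The result comes with a finite-grid bound. For targets nonzero
on cycle edges, one rational formula per mask recovers the target off a
hypersurface of degree at most $4\delta-2$ in each query coordinate, where
$\delta$ is the degree of the observed rank-one variety. On six-cycle
flowers this is optimal up to an absolute constant. On cactus masks we
also remove the cycle-count factor from the leading term of the known
grid bound. Finally, in every polynomial least-squares model, including
masked matrices and tensors of any rank, a generic realizable target is a
rational function of one query, its loss and its gradient.
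\end{abstract}

\section{Introduction}

A first-order oracle for least squares returns a loss and a gradient. Does
one call determine the target being fitted? If the target lies in a model
of dimension $d$, the gradient imposes $d$ linear conditions and typically
leaves finitely many candidates. The loss is then the only number
available to choose among them.

Lou, Tian and Liu \cite{ltl} studied this question for signed rank-one
matrices observed on a bipartite mask. They showed that the gradient can
leave exponentially many real candidates. They also showed that the loss
almost surely selects the true one, provided that the target is nonzero on
cycle edges and each nontrivial block of the mask is a cycle or a union of
parallel paths of length three (a theta block). Their degree and
finite-grid bounds cover cactus masks. They left open both arbitrary masks
and quantitative bounds for theta blocks \cite[Section~5.6]{ltl}. We
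settle both problems, and then remove the rank-one assumption for generic
targets.

\paragraph{Separation on every mask.}
Theorem~\ref{thm:main} gives fixed-target identification with no
restriction on the mask. The proofs in \cite{ltl} work with explicit
equations for the false candidates of each block. We use a symmetry
instead. The gradient equations see only the difference of the target and
a candidate, and a difference of two rank-one matrices can be split into
such a pair in many ways. Changing the splitting moves along the same
branch of candidates, and along this motion the loss gap has a pole whose
coefficient cannot cancel. Zero entries need a second argument, which
shows that only zero cycles of length divisible by four can obstruct
identification.

\paragraph{Rational decoding and certificates.}
Theorem~\ref{thm:decoder} expresses the target as a ratio of two
derivatives of an elimination polynomial. The denominator certifies
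uniqueness, and its degree in each coordinate matches the lower bound of
\cite{ltl} up to a constant. Theorem~\ref{thm:cactus} sharpens their grid
bound on cacti. Theorem~\ref{thm:general} gives a rational decoder for
generic targets of an arbitrary polynomial model. There a persistent false
candidate would stay constant along a curve of queries, and we show that
this curve must pass through both the target and the candidate.

\paragraph{Relation to identifiability and elimination.}
A point of a $d$-dimensional variety is identified by $d+1$ generic linear
measurements \cite{bgmv,ggu}, even if they are drawn from an irreducible
variety of functionals that lies in no hyperplane \cite{ggu}. Those
measurements are chosen independently, whereas here one query determines
all of them. Recovery of neural-network training inputs from one gradient
is proved in \cite{wll}, for a different unknown and by different methods.
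The gradient equations of the rank-one model are quasi-independence
likelihood equations \cite{cs}. Our decoder uses the classical
differentiation device behind rational univariate representations
\cite{rouillier}. Our symmetry acts by M\"obius transformations, and a
comparable invariance of vertex balance equations is known in discrete
complex analysis \cite{lp}. The link between cycles of length divisible by
four and kernels of bipartite adjacency matrices is classical \cite{cgt}.
The curves of queries above come from the method of characteristics for
first-order equations.

Section~\ref{sec:model} states the results. Section~\ref{sec:decode}
builds the decoder, and Section~\ref{sec:separation} proves that its
denominator is nonzero. Sections~\ref{sec:zeros} and~\ref{sec:general}
treat zero entries and polynomial models.

\section{Observation model and main results}\label{sec:model}

We use the model of \cite{ltl}. A \emph{mask} is a finite simple bipartite
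graph $G=(V,E)$ with $m$ rows, $n$ columns and at least one edge. For
$q\in\C^V$ and $B\in\C^E$, put
\begin{equation}
 \Phi(q)=(q_iq_j)_{ij\in E},\qquad
 f_B(q)=\tfrac12\norm{\Phi(q)-B}^2.\label{eq:loss}
\end{equation}
Inner products, squared norms and orthogonality are always bilinear,
without complex conjugation. The \emph{actual targets} are the arrays in
$\Bobs=\Phi(\R^V)$. The \emph{reply} of $B$ to the query $q$ is
$(f_B(q),\nabla f_B(q))$. A query is \emph{ambiguous} for $B$ if another
actual target gives the same reply.

Let $A$ be the unsigned vertex--edge incidence matrix, let $\circ$ denote
the entrywise product, and write $Q=\Phi(q)$. The \emph{margins}
$\mu=A(Q\circ B)$ and the \emph{energy} $\nu=\norm B^2$ satisfy
\[
 \mu=A(Q\circ Q)-q\circ\nabla f_B(q),\qquad
 \nu=2f_B(q)-\norm Q^2+\sum_{i\in V}\mu_i.
\]
Hence, at a query with nonzero coordinates, the reply is equivalent to
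$(\mu,\nu)$.

Let $X_E\subseteq\C^E$ be the Zariski closure of $\Bobs$. It is an
irreducible cone, stable under entrywise multiplication by every
$\Phi(q)$. Since it is the closure of a coordinate projection of the
variety of $m\times n$ matrices of rank at most one,
\[
 \delta:=\deg X_E\leq\binom{m+n-2}{m-1}.
\]

A random query is \emph{$N$-spread} if its coordinates are positive and
independent, and each takes any given value with probability at most
$1/N$. The reciprocal $N$-point grid of \cite{ltl} is an example. The
bounds on the query norms imposed there will not be needed.

\begin{theorem}[All bipartite masks]\label{thm:main}
Let $G$ be any mask. Fix $B\in\Bobs$, and assume that the edges with
$B_e=0$ contain no cycle of length divisible by four. Then the ambiguous
positive queries lie in the zero set of a nonzero polynomial. In
particular, one positive query drawn from any absolutely continuous law
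almost surely identifies $B$ among all actual targets. An $N$-spread query
is ambiguous with probability at most $6|V|\delta/N$.
\end{theorem}

This contains \cite[Theorem~2.2]{ltl} and the identification of smooth
cactus targets in \cite[Proposition~6.2]{ltl}. On every mask,
$O(|V|+\log(1/\varepsilon))$ random bits per coordinate give failure
probability at most $\varepsilon$. The condition on zeros is sharp: by
Proposition~\ref{prop:sharp}, every bipartite graph that violates it is
the zero graph of a target with an open set of ambiguous queries.

\begin{theorem}[Rational decoder and certificate]\label{thm:decoder}
For each mask there are rational functions $\mathcal D_e$, $e\in E$, of
the query and the reply with the following property. For every $B\in\Bobs$
that is nonzero on cycle edges, there is a nonzero real polynomial $h_B$
of degree at most $4\delta-2$ in each query coordinate. At every
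$q\in(\C^*)^V$ with $h_B(q)\neq0$, the functions $\mathcal D_e$ are
defined and return $B_e$, and no other point of $X_E$ gives the same
reply.
\end{theorem}

Thus complex competitors and limits of rank-one arrays are excluded too.
On a flower of $r+1$ six-cycles, $X_E$ is a product of cubic hypersurfaces
and $\delta=3^{r+1}$. For a suitable target on this mask, every nonzero
polynomial vanishing on the ambiguous queries has degree at least
$(3^r-1)/2=(\delta-3)/6$ in some coordinate \cite[Proposition~5.6]{ltl}.
The linear dependence on $\delta$ is therefore necessary.

For a cactus, that is, a mask whose cycles are edge-disjoint, we can say
more. Let the cycles have lengths $2k_\ell$, and let $d_\ell$ be the
largest odd integer not exceeding $k_\ell$. Put $D=\prod_\ell d_\ell$,
$r_+=\#\{\ell:d_\ell>1\}$ and $r_0=\#\{\ell:k_\ell\text{ even}\}$.

\begin{theorem}[Cactus grid bound]\label{thm:cactus}
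If $G$ is a cactus and $B\in\Bobs$ is nonzero on cycle edges, then an
$N$-spread query is ambiguous with probability at most
$\bigl(3(D-1)+r_++2r_0\bigr)/N$.
\end{theorem}

The numerator in \cite[Theorem~2.3]{ltl} is
$4r_+D-2r_++2\sum_{k_\ell\text{ even}}d_\ell$. Ours equals it when $r_+=0$
and is smaller otherwise. For two six-cycles it is $26$ instead of $68$.

In the last theorem, $\Phi$ is an arbitrary polynomial map and $f_B$ is
again given by the second formula in \eqref{eq:loss}.

\begin{theorem}[All polynomial models]\label{thm:general}
Let $\Phi:\R^k\to\R^M$ be a polynomial map, and let $X\subseteq\C^M$ be
the Zariski closure of its image. Put
$\Theta(q,B)=(q,f_B(q),\nabla f_B(q))$. There are real polynomials
$R_0,\ldots,R_M$ such that, on $\C^k\times X$,
\begin{equation}
 R_0\circ\Theta\not\equiv0,\qquad
 R_0(\Theta(q,B))\,B_e=R_e(\Theta(q,B))\quad(1\leq e\leq M).
 \label{eq:general}
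\end{equation}
Consequently, for every $b$ outside a proper algebraic subset of $\R^k$
and almost every $q\in\R^k$, the target $\Phi(b)$ is the only point of $X$
with its reply.
\end{theorem}

Examples are matrices and tensors of any prescribed rank on any mask, and
polynomial networks evaluated on any fixed inputs. The theorem recovers
$\Phi(b)$, so $b$ itself need not be identifiable. Some targets must be
excluded, as Proposition~\ref{prop:sharp} shows. Theorem~\ref{thm:general}
does not describe them, so it does not imply Theorem~\ref{thm:main}.

\section{Rational decoding from public data}\label{sec:decode}

A property holds at a \emph{general} point if it holds on a dense Zariski
open set. The degree of an affine algebraic set is the sum of the degrees
of its irreducible components. We use three facts from \cite{heintz}.
First, $\deg(Y\cap Y')\leq\deg Y\deg Y'$ (B\'ezout's inequality). Second,
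the closure of a linear image of $Y$ has degree at most $\deg Y$. Third,
an irreducible $Y$ is the common zero set of polynomials of degree at most
$\deg Y$. By the second fact, deleting edges does not increase $\delta$.

\subsection{Sheets of the margin map}

The following standard alternative is used in both separation proofs.

\begin{lemma}[Sheets]\label{lem:sheets}
Let $\pi:Y\to U$ be a dominant morphism of irreducible complex varieties
of equal dimension, and let $Y'\subseteq Y$ be dense and open. There is a
smooth dense open $U^\circ\subseteq U$ such that
$Y^\circ=\pi^{-1}(U^\circ)$ lies in $Y'$ and is a finite unramified
covering of $U^\circ$. For any regular function $\gamma$ on $Y'\times Y'$,
one of the following holds.
\begin{enumerate}
\item[(i)] For general $y$, every $y'\neq y$ with $\pi(y')=\pi(y)$ has
$\gamma(y,y')\neq0$.
\item[(ii)] Near each point of $Y^\circ$ there is a holomorphic map
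$\sigma$ into $Y^\circ$ with $\pi(\sigma(y))=\pi(y)$, $\sigma(y)\neq y$
and $\gamma(y,\sigma(y))=0$ for all $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
In characteristic zero, $\pi$ is finite and \'etale over a smooth dense
open set. Remove from it the closure of $\pi(Y\setminus Y')$, which has
smaller dimension. The product of $\gamma(y,y')$ over the other points
$y'$ of the fiber of $y$ is a regular function on $Y^\circ$. If it is not
identically zero, (i) holds. Otherwise, on a small connected neighborhood
of any point, a finite product of holomorphic functions vanishes
identically. One factor then vanishes identically, giving (ii).
\end{proof}

For $F\subseteq E$, let $T_F=\{(x_ix_j)_{ij\in F}:x\in(\C^*)^V\}$, and
extend its arrays by zero outside $F$. The tangent space of $T_F$ at $Z$
is
\begin{equation}
 \{Z\circ A^{\mathsf T}\xi:\xi\in\C^V\}.\label{eq:tangent}
\end{equation}

\begin{lemma}\label{lem:torus}
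Every point of $X_E$ with support $F$ lies in $T_F$. The map
$A:X_E\to\im A$ is dominant, and $\dim X_E=\dim\im A$.
\end{lemma}
\begin{proof}
The set $T_F$ is the image of a homomorphism of tori, so it is closed in
$(\C^*)^F$. The restriction to $F$ of any point of $X_E$ lies in the
closure of $T_F$ in $\C^F$. This gives the first claim. By
\eqref{eq:tangent}, $\dim X_E=\operatorname{rank}A$. At the all-ones array
the differential of the map has image $\im AA^{\mathsf T}$, which is
$\im A$ because $A$ is real.
\end{proof}

\subsection{An elimination polynomial and its derivatives}

For $\omega,\eta\in\C^E$, write
$\psi(Z)=\sum_e(\omega_eZ_e^2+\eta_eZ_e)$.

\begin{lemma}[Elimination]\label{lem:elimination}
Let $U\subseteq\C^V$ be a linear subspace. Let $Y\subseteq\C^E$ be an
irreducible variety with $\dim Y=\dim U$, which $A$ maps dominantly to
$U$. Let $\Delta\leq\deg Y$ be the size of a general fiber. There are
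polynomials $c(\mu)\not\equiv0$ and $P(\mu,\nu,\omega,\eta)$ such that,
for general $\mu\in U$,
\begin{equation}
 P(\mu,\nu,\omega,\eta)=c(\mu)\prod_{Z\in Y,\ AZ=\mu}\bigl(\nu-\psi(Z)\bigr).
 \label{eq:product}
\end{equation}
The polynomial $P$ is homogeneous of degree $\Delta$ in
$(\nu,\omega,\eta)$, has total degree at most $2\deg Y$ in $\mu$, and
satisfies
\begin{equation}
 P(AZ,\psi(Z),\omega,\eta)=0\qquad
 \text{for all }Z\in Y\text{ and all }\omega,\eta.\label{eq:vanish}
\end{equation}
\end{lemma}
\begin{proof}
Over the set $U^\circ$ of Lemma~\ref{lem:sheets}, the product in
\eqref{eq:product} has coefficients that are regular in $\mu$. Let $c$ be
their least common denominator. This defines $P$ and gives its
homogeneity. Equation~\eqref{eq:vanish} holds on a dense subset of $Y$,
hence on $Y$.

The product is monic in $\nu$, so $P$ has no nonconstant factor that
depends only on $\mu$. Its linear factors in \eqref{eq:product} are
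distinct, so $P$ is squarefree. Choose a squarefree polynomial
$g(\mu)\not\equiv0$ that vanishes outside $U^\circ$. Then $gP$ is
squarefree as well. For general $(\nu,\omega,\eta)$ and a general line
$L\subseteq U$, the restriction $P|_L$ therefore has exactly $\deg_\mu P$
distinct zeros, all in $U^\circ$. By \eqref{eq:product} and
\eqref{eq:vanish}, these zeros form the image under $A$ of
\[
 Y\cap A^{-1}(L)\cap\{\psi=\nu\}.
\]
This set has at most $2\deg Y$ irreducible components. Its image is
finite, so each component maps to one point.
\end{proof}

Now take $Y=X_E$ and $U=\im A$. Both are defined over $\mathbb Q$, so $P$
can be chosen with rational coefficients. Subscripts on $P$ denote partial
derivatives.

\begin{corollary}[Checked decoding]\label{cor:decode}
Let $q\in(\C^*)^V$ and $Q^{-2}=(Q_e^{-2})_{e\in E}$. Every $C\in X_E$ with
margins $\mu$ and energy $\nu$ satisfies
\begin{equation}
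 Q_e\,P_\nu(\mu,\nu,Q^{-2},0)\,C_e=-P_{\eta_e}(\mu,\nu,Q^{-2},0)
 \qquad(e\in E).\label{eq:decode}
\end{equation}
In particular, $C$ is unique if $P_\nu(\mu,\nu,Q^{-2},0)\neq0$.
\end{corollary}
\begin{proof}
Differentiating \eqref{eq:vanish} in $\eta_e$ gives
$P_\nu Z_e+P_{\eta_e}=0$. Substitute $Z=Q\circ C$, $\omega=Q^{-2}$ and
$\eta=0$, for which $\psi(Z)=\norm C^2$.
\end{proof}

This test uses only the mask, the query and the reply. It remains to show
that it succeeds for each fixed target.

\section{Fixed-target separation on every mask}\label{sec:separation}

\subsection{A shear that preserves equality of margins}

\begin{lemma}[Noncancellation]\label{lem:shear}
Fix positive weights $w_e$, $e\in E$. For general $Z\in X_E$, no
$Z'\in X_E\setminus\{Z\}$ satisfies both $AZ'=AZ$ and
\begin{equation}
 \sum_ew_e(Z'_e/Z_e)^2=\sum_ew_e.\label{eq:equal}
\end{equation}
\end{lemma}
\begin{proof}
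Apply Lemma~\ref{lem:sheets} to $A:X_E\to\im A$, with $Y'=T_E$ and with
$\gamma$ the difference of the two sides of \eqref{eq:equal}. Suppose that
alternative (ii) holds. A covering is locally injective, so there are
$z,x\in(\C^*)^V$ with the following properties. The arrays $\Phi(z)$ and
$\Phi(x)$ are distinct, $A\Phi(z)=A\Phi(x)$, and \eqref{eq:equal} holds
for every pair $(Z,Z')\in X_E^2$ near $(\Phi(z),\Phi(x))$ with $AZ=AZ'$.

For small complex $s,t$, define, at each row $i$ and each column $j$,
\[
 \tilde z_i=z_i+sx_i,\quad \tilde x_i=x_i+tz_i,\qquad
 \tilde z_j=z_j+tx_j,\quad \tilde x_j=x_j+sz_j.
\]
The mixed terms cancel on every edge:
\[
 \tilde x_i\tilde x_j-\tilde z_i\tilde z_j=(1-st)(x_ix_j-z_iz_j).
\]
Hence $A\Phi(\tilde z)=A\Phi(\tilde x)$, and \eqref{eq:equal} applies to
this pair. With $y_p=x_p/z_p\neq0$ for $p\in V$, it reads
\begin{equation}
 \sum_{ij\in E}w_{ij}
 \Bigl(\frac{y_j+s}{1+sy_i}\Bigr)^{2}
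 \Bigl(\frac{y_i+t}{1+ty_j}\Bigr)^{2}=\sum_ew_e.\label{eq:mobius}
\end{equation}
This holds near $(s,t)=(0,0)$, so it is an identity of rational functions.

Choose an edge on which $\Phi(x)$ and $\Phi(z)$ differ. Let $\alpha$ and
$\beta$ be the values of $y$ at its row and its column, so that
$\alpha\beta\neq1$. Multiply \eqref{eq:mobius} by
$(1+s\alpha)^2(1+t\beta)^2$. Every term becomes regular at
$(s,t)=(-1/\alpha,-1/\beta)$. The right side vanishes there, and so does
every term on the left with $(y_i,y_j)\neq(\alpha,\beta)$. We obtain
\[
 \frac{(\alpha\beta-1)^4}{(\alpha\beta)^2}
 \sum_{\substack{ij\in E\\y_i=\alpha,\ y_j=\beta}}w_{ij}=0.
\]
The sum is nonempty and its terms are positive, a contradiction.
\end{proof}

\subsection{The exception polynomial}

\begin{proof}[Proof of Theorem~\ref{thm:decoder}]
We first remove the bridges. Add the margins on one side of a bridge $e$,
with sign $+$ at rows and $-$ at columns. For any array $C$ the result is
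$\pm Q_eC_e$. All bridge entries are therefore rational functions of the
query and the reply, defined on $(\C^*)^V$. Subtracting their
contributions gives the margins and energy on the remaining edges. If none
remain, take $h_B=1$. Otherwise pass to the remaining mask, whose degree
is at most $\delta$. We may thus assume that $B$ has no zero entry.

Define $\mathcal D_e$ by solving \eqref{eq:decode} for $C_e$, and put
\[
 h_B(q)=\Bigl(\prod_{i\in V}q_i^{2(\Delta-1)}\Bigr)
 P_\nu\bigl(A(Q\circ B),\norm B^2,Q^{-2},0\bigr).
\]
Each margin is affine in any one coordinate $q_i$, and $P_\nu$ has degree
at most $2\delta$ in $\mu$. Each $Q_e^{-2}$ contains $q_i$ with exponent
$0$ or $-2$, and $P_\nu$ has degree at most $\Delta-1$ in $\omega$. Hence
$h_B$ is a real polynomial whose degree in $q_i$ is at most
$2\delta+2(\Delta-1)\leq4\delta-2$.

As $q$ ranges over $(\C^*)^V$, the array $Z=Q\circ B$ ranges over $T_E$,
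which is dense in $X_E$. Since $Q_e^{-2}=B_e^2/Z_e^2$,
formula~\eqref{eq:product} gives, for general $q$,
\[
 P_\nu\bigl(AZ,\norm B^2,Q^{-2},0\bigr)
 =c(AZ)\prod_{\substack{Z'\in X_E\setminus\{Z\}\\AZ'=AZ}}\
 \sum_eB_e^2\bigl(1-(Z'_e/Z_e)^2\bigr).
\]
Lemma~\ref{lem:shear} with $w_e=B_e^2$ shows that $h_B\not\equiv0$.
Corollary~\ref{cor:decode} gives the remaining assertions.
\end{proof}

\subsection{A sharper grid bound on cacti}

We use the private-vertex idea of \cite[Section~5.2]{ltl}. The saving
comes from counting bad values of that one coordinate, in place of the
total degree of a resultant in all coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:cactus}]
Write $B=\Phi(b)$, $z=q\circ b$ and $Z=\Phi(z)$. On a cactus, $\ker A$ has
as a basis the alternating $\pm1$ vectors $n_\ell$ of the cycles. A
competitor $C$ thus has $Q\circ C=Z+\sum_\ell t_\ell n_\ell$. Its products
over the two perfect matchings of a cycle agree, so $t_\ell$ is a root of
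\begin{equation}
 \prod_{n_{\ell e}=1}(Z_e+t)-\prod_{n_{\ell e}=-1}(Z_e-t)=t\,G_\ell(t).
 \label{eq:cycle}
\end{equation}
The polynomial $G_\ell$ has degree at most $e_\ell=d_\ell-1$. Its
coefficient of $t^{e_\ell}$ is $2$ if $k_\ell$ is odd. If $k_\ell$ is
even, it is the sum of the $Z_e$ on the cycle, a nonzero quadratic form in
$q$.

Root each component of $G$, and call the vertex of a cycle nearest to the
root its base. On each cycle with $d_\ell>1$, choose a vertex $p_\ell$
other than the base, with cycle neighbors $p_\ell',p_\ell''$. By
Lemma~\ref{lem:grid}, except with probability $(2r_0+r_+)/N$,
\begin{equation}
 G_\ell\not\equiv0\ \text{ for all }\ell,\qquad
 z_{p_\ell'}+z_{p_\ell''}\neq0\ \text{ whenever }d_\ell>1.\label{eq:good}
\end{equation}
Under \eqref{eq:good}, the set $J=\{\ell:t_\ell\neq0\}$ of a false
competitor is a nonempty subset of $\{\ell:d_\ell>1\}$.

Fix such a set $J$, and choose $\ell\in J$ whose base is farthest from its
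root. Any other cycle through $p_\ell$ has base $p_\ell$, so it is not in
$J$. Condition on all coordinates except $h=q_{p_\ell}$. We may assume
that the conditions in \eqref{eq:good} not involving $h$ hold. The other
cycles in $J$ then have at most $\prod_{a\in J\setminus\{\ell\}}e_a$
tuples of nonzero roots. These tuples and their energy changes do not
depend on $h$. For a tuple with energy change $\rho$, a collision requires
a common root $t$ of $G_\ell(h,t)$ and
\[
 K(h,t)=h^2\Bigl(\rho+\sum_{e:\,n_{\ell e}\neq0}
 \bigl(t^2/Q_e^2+2n_{\ell e}B_et/Q_e\bigr)\Bigr).
\]
These are polynomials of degrees at most one and two in $h$. Moreover
$K(0,t)=\alpha t^2$ with $\alpha>0$, and
\[
 G_\ell(0,0)=\bigl(1/z_{p_\ell'}+1/z_{p_\ell''}\bigr)\prod_iz_i\neq0,
\]
where $i$ runs over the vertices of the cycle other than $p_\ell$. The
Sylvester determinant in $t$, formed with degrees $e_\ell$ and $2$, equals
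$\alpha^{e_\ell}G_\ell(0,0)^2\neq0$ at $h=0$. Its degree in $h$ is at most
$2+2e_\ell\leq3e_\ell$, since $e_\ell\geq2$. So the probability that
\eqref{eq:good} holds and a collision with changed set $J$ occurs is at
most $3\prod_{a\in J}e_a/N$. Finally,
$\sum_{J\neq\varnothing}\prod_{a\in J}e_a=D-1$.
\end{proof}

\section{Zero entries of the target}\label{sec:zeros}

Let $E_0$ and $E_+$ be the sets of zero and nonzero edges of $B$. The
margins of $B$ lie in the span $U_+$ of the columns of $A$ indexed by
$E_+$. They need not be general in $\im A$, so even finiteness of the
gradient fiber needs proof.

\subsection{Finiteness of the margin fiber}

\begin{lemma}\label{lem:four}
If $W\in X_E$ is nonzero and $AW=0$, then the support of $W$ contains a
cycle of length divisible by four.
\end{lemma}
\begin{proof}
Let $F$ be the support. By Lemma~\ref{lem:torus}, $W_{ij}=x_ix_j$ on $F$
for some $x\in(\C^*)^V$. Hence $\sum_{j:ij\in F}x_j=0$ at every vertex
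$i$. Choose $\theta\in\C$ such that all
$r_i=\operatorname{Re}(\theta x_i)$ are nonzero. The $r_i$ satisfy the
same linear equations, so every vertex incident to $F$ has $F$-neighbors
of both signs.

Give positive rows, positive columns, negative rows and negative columns
the colors $0,1,2,3$, respectively. Each vertex incident to $F$ has an
$F$-neighbor of the next color modulo four. Follow such neighbors until a
vertex first repeats. The cycle obtained has length divisible by four.
\end{proof}

\begin{lemma}[Finite fibers]\label{lem:finite}
Suppose that $E_0$ contains no cycle of length divisible by four. There is
a nonzero polynomial $g$ on $U_+$, of degree at most $2\delta$, such that
$X_E\cap A^{-1}(\mu)$ has at most $\delta$ points whenever $g(\mu)\neq0$.
\end{lemma}
\begin{proof}
The irreducible components $Y$ of $X_E\cap A^{-1}(U_+)$ have total degree
at most $\delta$. For each of them we find a nonzero $g_Y$, of degree at
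most $2\deg Y$, off whose zeros the fibers of $Y$ are finite. Then
$g=\prod_Yg_Y$ works, because a finite linear section of $X_E$ has at most
$\delta$ points. If $A(Y)$ is not dense in $U_+$, choose $g_Y$ of degree
at most $\deg Y$ vanishing on $A(Y)$.

Suppose that $A(Y)$ is dense. We claim that $\dim Y=\dim U_+$. By generic
smoothness, there is a smooth dense open $Y'\subseteq Y$ whose points $Z$
have one common support $F$ and satisfy $A(T_ZY)=U_+$. By
Lemma~\ref{lem:torus} and \eqref{eq:tangent}, every vector in $T_ZY$ has
the form $Z\circ A^{\mathsf T}\xi$. Its image under $A$ is $H\xi$, where
\[
 H=A\diag(Z)A^{\mathsf T}.
\]
Thus $U_+\subseteq\im H$. If the vector is tangent to a fiber, then
$H\xi=0$. Since $H$ is symmetric, $\xi$ is then orthogonal to $U_+$, which
means that $(A^{\mathsf T}\xi)_e=0$ for all $e\in E_+$. The coordinates in
$E_+$ are therefore constant on each component of each fiber of $Y'$.

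If $\dim Y>\dim U_+$, such a component is a complex variety of positive
dimension, so it is unbounded. Take a sequence in it that tends to
infinity, divide each term by its largest coordinate modulus, and pass to
a convergent subsequence. The limit $W$ is a nonzero point of the closed
cone $X_E$. It satisfies $AW=0$ and vanishes on $E_+$. This contradicts
Lemma~\ref{lem:four} and proves the claim.

Now apply Lemma~\ref{lem:elimination} to $Y$ and $U_+$, and take $g_Y=c$,
the coefficient of $\nu^\Delta$. Suppose that $c(\mu)\neq0$. In
\eqref{eq:vanish}, put $\omega=0$ and let $\eta$ be the $e$th unit vector.
On the fiber over $\mu$, the coordinate $Z_e$ is then a root of a fixed
nonzero polynomial. This holds for every $e$, so the fiber is finite.
\end{proof}

\subsection{Identification with zeros}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The zero target is the only real array of energy zero, so assume
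$E_+\neq\varnothing$. Let $S$ be the set of vertices incident to $E_+$. In
any factorization of $B$, the factors on $S$ are nonzero. Hence every edge
of $E_0$ has an endpoint outside $S$.

The margins $\mu(q)=A(Q\circ B)$ depend only on $q_S$. By
Lemma~\ref{lem:torus} for the mask $(S,E_+)$, they range over a dense
subset of $U_+$. Take $g$ from Lemma~\ref{lem:finite}, and let $h$ be the
polynomial of Theorem~\ref{thm:decoder} for the restriction of $B$ to
$(S,E_+)$. Then $g(\mu(q))h(q_S)$ is a nonzero polynomial in $q_S$ of
degree at most $6\delta$ in each coordinate. By Lemma~\ref{lem:grid}, it
vanishes at an $N$-spread query with probability at most $6|S|\delta/N$.
Condition on a value of $q_S$ where it does not vanish.

Let $C$ be an actual target with the same reply as $B$. If $C$ vanishes on
$E_0$, it has the same reply on $(S,E_+)$, and so $C=B$. Otherwise
$Z'=Q\circ C$ is a real point of $X_E\cap A^{-1}(\mu)$ that is nonzero on
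some edge of $E_0$. There are at most $\delta$ such points, and they are
determined by $q_S$. For each of them, choose such an edge and an endpoint
$p\notin S$. The energy
\[
 \norm C^2=\sum_{ij\in E}\frac{(Z'_{ij})^2}{q_i^2q_j^2}
\]
is strictly decreasing in $q_p>0$. It therefore equals $\norm B^2$ with
conditional probability at most $1/N$. This case contributes at most
$\delta/N$, and it arises only if $S\neq V$. The total is at most
$6|V|\delta/N$.

A query with independent exponential coordinates is $N$-spread for every
$N$. The ambiguous positive queries thus have Lebesgue measure zero. They
form a semialgebraic set by the Tarski--Seidenberg theorem, and a
semialgebraic set with empty interior lies in the zero set of a nonzero
polynomial \cite[Chapter~2]{bcr}.
\end{proof}

\subsection{Every other zero graph admits ambiguity}

Lou, Tian and Liu gave one ambiguous target in which a zero four-cycle
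absorbs energy lost by a six-cycle \cite[Proposition~6.3]{ltl}. Their
mechanism extends to every graph excluded by Theorem~\ref{thm:main}.

\begin{proposition}[Sharpness of the zero condition]\label{prop:sharp}
Let $F$ be a bipartite graph containing a cycle of length divisible by
four. Attaching one six-cycle at a suitable vertex gives a mask with an
actual target whose zero edges are exactly those of $F$, and for which a
nonempty open cone of positive queries is ambiguous.
\end{proposition}
\begin{proof}
Let $p_0,\ldots,p_{4k-1}$ be a shortest such cycle, with $p_0$ a row. It
has no chord. Indeed, a chord would give two shorter even cycles of total
length $4k+2$, and one of the two lengths would be divisible by four.

Attach the six-cycle at $p_0$. In cyclic order, give it the entries
$(9,3,3,-3,-1,3)$, an array from \cite[Appendix~C]{ltl} with factors
$(1,1,1/3)$ and $(9,3,-3)$. Set all other factors to zero. This defines
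$B$, with $\norm B^2=118$. At the all-ones query, the polynomial
\eqref{eq:cycle} of the six-cycle is $2t(t+1)(t+3)$. Its simple root $-1$
gives the array $(8,4,2,-2,-2,4)$, of energy $108$. At every nearby query,
the continued root gives a real array on the six-cycle with nonzero
entries, equal matching products, the margins of $B$, and energy below
$118$. It has real factors, which we normalize to equal $1/q_{p_0}$ at
$p_0$.

Let $(\sigma_l)=(1,1,-1,-1,\ldots)$ have period four. Give $p_l$ the
factor $\sigma_l/q_{p_l}$ for even $l$ and $\lambda\sigma_l/q_{p_l}$ for
odd $l$. Give the other vertices of $F$ the factor zero. On $F$, the
weighted entries are $\lambda(-1)^l$ along the chordless cycle and zero
elsewhere, so they do not change the margins. Their contribution to the
energy is a positive multiple of $\lambda^2$, and a suitable $\lambda$
restores the total $118$. Finally, scaling the query preserves ambiguity.
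\end{proof}

\section{Separation in polynomial models}\label{sec:general}

Let $\Phi$ and $X$ be as in Theorem~\ref{thm:general}. The variety $X$ is
irreducible and its real points are Zariski dense. The theorem is trivial
if $X$ is a point, so assume $\dim X\geq1$.

Let $X^\circ$ be the set of smooth points $B$ at which the bilinear form
is nondegenerate on the tangent space $T_B\subseteq\C^M$. It is Zariski
open and contains all smooth real points. For $B\in X^\circ$, let $\Pi_B$
be the orthogonal projection onto $T_B$. Let
$\T\subseteq X^\circ\times X^\circ$ be the open set of pairs $(Q,B)$ for
which the pairing $T_Q\times T_B\to\C$ is nondegenerate. It is symmetric
and contains the diagonal. The map to the tangent bundle
\begin{equation}
 \T\to TX^\circ,\qquad(Q,B)\mapsto\bigl(B,\Pi_B(Q-B)\bigr)\label{eq:etale}
\end{equation}
is \'etale, because $\Pi_B:T_Q\to T_B$ is invertible on $\T$.

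\subsection{Curves of queries through the target}

For $(Q,B)\in\T$ with $\Pi_B(Q-B)\neq0$, define
\[
 \Gamma(Q,B)=\{Q':(Q',B)\in\T,\ \Pi_B(Q'-B)\in\C\,\Pi_B(Q-B)\}.
\]
This is an \'etale preimage of a line, hence a smooth curve. It contains
both $Q$ and $B$.

\begin{lemma}\label{lem:irreducible}
The curve $\Gamma(Q,B)$ is defined and irreducible for all $(Q,B)$ in a
dense Zariski open set $\mathcal O\subseteq\T$.
\end{lemma}
\begin{proof}
Let $\mathbb P$ be the variety of pairs $(B,\ell)$ with $B\in X^\circ$ and
$\ell\subseteq T_B$ a line through zero. Let
$L=\{(B,\ell,\xi):\xi\in\ell\}$ be its tautological line bundle. Put
\[
 \widetilde\T=\{(Q,B,\ell):(Q,B)\in\T,\ \Pi_B(Q-B)\in\ell\}.
\]
The map $\widetilde\T\to L$ is a base change of \eqref{eq:etale}, so it is
\'etale. Hence $\widetilde\T\to\mathbb P$ is smooth, and its fibers are
the curves in question. \'Etale maps are open, so the part of
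$\widetilde\T$ where $\Pi_B(Q-B)\neq0$ is dense. That part is isomorphic
to an open subset of $X\times X$. Therefore $\widetilde\T$ is irreducible.

The map $\widetilde\T\to\mathbb P$ has the section
$(B,\ell)\mapsto(B,B,\ell)$. Its generic fiber is thus connected and has a
rational point, which makes it geometrically connected
\cite[4.5.13]{ega}. Being smooth, it is geometrically irreducible. The
locus of geometrically irreducible fibers is constructible
\cite[9.7.7]{ega}, so it contains a dense open subset of $\mathbb P$. Take
$\mathcal O$ to be the preimage of this subset in the part where
$\Pi_B(Q-B)\neq0$.
\end{proof}

\subsection{A persistent competitor shares the curve}

\begin{lemma}[Common characteristic]\label{lem:characteristic}
Let $C=C(Q,B)\in X^\circ$ be holomorphic near a point
$(Q_0,B_0)\in\mathcal O$. Suppose that $(Q,C)\in\mathcal O$ and
\begin{equation}
 C-B\perp T_Q,\qquad\norm{C-Q}^2=\norm{B-Q}^2\label{eq:same}
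\end{equation}
throughout this neighborhood. Put $C_0=C(Q_0,B_0)$. Then
$\Gamma(Q_0,B_0)$ and $\Gamma(Q_0,C_0)$ contain a common nonconstant
holomorphic arc $Q(t)$, along which $C(Q(t),B_0)=C_0$.
\end{lemma}
\begin{proof}
Write $C_B:T_B\to T_C$ and $C_Q:T_Q\to T_C$ for the partial differentials.
Differentiating \eqref{eq:same} in a direction $\beta\in T_B$ gives
\begin{equation}
 C_B\beta-\beta\perp T_Q,\qquad
 \inner{C-Q}{C_B\beta}=\inner{B-Q}{\beta}.\label{eq:dB}
\end{equation}
Since $(Q,B)\in\T$, the first relation shows that $C_B$ is injective. It
is therefore onto $T_C$.

Differentiating in $Q$ gives, for $\xi,\xi'\in T_Q$,
\begin{equation}
 \inner{C_Q\xi}{\xi'}=\inner{C_Q\xi'}{\xi},\qquad
 \inner{C-Q}{C_Q\xi}=0.\label{eq:dQ}
\end{equation}
For the first identity, use local coordinates on $X$ and differentiate
$\inner{C-B}{\partial_aQ}=0$. This yields
$\inner{\partial_bC}{\partial_aQ}=-\inner{C-B}{\partial_a\partial_bQ}$,
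which is symmetric in $a,b$. For the second, the derivative of the
distance equation is $\inner{C-Q}{C_Q\xi}=\inner{C-B}{\xi}$, and the right
side is zero.

Let $\tau=\tau(Q,B)$ be the unique vector in $T_Q$ with
$B-Q-\tau\perp T_B$. It is holomorphic in $(Q,B)$, and it is nonzero
because $\Pi_B(Q-B)\neq0$. By \eqref{eq:dB},
\[
 \inner{C-Q-\tau}{C_B\beta}=\inner{B-Q-\tau}{\beta}=0
 \qquad(\beta\in T_B).
\]
Hence also $C-Q-\tau\perp T_C$. Now \eqref{eq:dQ} gives, for every
$\xi\in T_Q$,
\[
 \inner{C_Q\tau}{\xi}=\inner{C_Q\xi}{\tau}=\inner{C_Q\xi}{C-Q}=0.
\]
Since $C_Q\tau\in T_C$ and $(Q,C)\in\T$, we conclude that $C_Q\tau=0$.

Let $Q(t)$ solve $\dot Q=\tau(Q,B_0)$ with $Q(0)=Q_0$. This arc is
nonconstant, and $C(Q(t),B_0)=C_0$. For both $W=B_0$ and $W=C_0$ we have
$W-Q(t)-\dot Q(t)\perp T_W$. Integration gives
\[
 \Pi_W(Q(t)-W)=e^{-t}\,\Pi_W(Q_0-W),
\]
so the arc lies in $\Gamma(Q_0,W)$.
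\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Consider
\[
 \pi:X^\circ\times X\to TX^\circ,\qquad
 \pi(Q,B)=\bigl(Q,\Pi_Q(B-Q)\bigr).
\]
On $\T$ this is \eqref{eq:etale} with the arguments exchanged. So $\pi$ is
a dominant map between irreducible varieties of equal dimension. The pairs
$(Q,B)$ and $(Q,C)$ lie in one fiber exactly when $C-B\perp T_Q$. Apply
Lemma~\ref{lem:sheets} with $Y'=\mathcal O$ and
\[
 \gamma\bigl((Q,B),(Q',C)\bigr)=\norm{C-Q'}^2-\norm{B-Q}^2.
\]

Suppose that alternative (ii) holds. Real pairs are Zariski dense, so we
can use it at a real pair $(Q_0,B_0)$. It supplies a map $C(Q,B)$ as in
Lemma~\ref{lem:characteristic}, with $C_0\neq B_0$. The irreducible curves
$\Gamma(Q_0,B_0)$ and $\Gamma(Q_0,C_0)$ share an arc, so they have the
same Zariski closure $\Gamma$. This closure contains $B_0$ and $C_0$. It
is invariant under complex conjugation, because $Q_0$ and $B_0$ are real.
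Hence it contains $\overline{C_0}$ as well.

The affine function
\[
 \Lambda(Q)=\norm{C_0-Q}^2-\norm{B_0-Q}^2
 =\norm{C_0}^2-\norm{B_0}^2-2\inner{C_0-B_0}{Q}
\]
vanishes on the arc by \eqref{eq:same}, and therefore on $\Gamma$.
Consequently
\[
 0=\Lambda(B_0)-\Lambda(\overline{C_0})
 =2\sum_e\bigl|(C_0-B_0)_e\bigr|^2,
\]
which contradicts $C_0\neq B_0$. Thus alternative (i) holds: for general
$(Q,B)\in X\times X$, the only $C\in X$ satisfying \eqref{eq:same} is $B$.

For general $q$, the differential $d\Phi_q$ maps onto $T_Q$, where
$Q=\Phi(q)$. Since $\nabla f_B(q)=d\Phi_q^{\mathsf T}(Q-B)$, two targets
$B$ and $C$ then give the same reply exactly when \eqref{eq:same} holds.
So $\Theta$ is injective on a dense open subset of $\C^k\times X$. In
characteristic zero it is therefore birational onto the closure of its
image. Writing the coordinates $B_e$ over a common denominator gives
\eqref{eq:general} with complex polynomials. Real points are dense, so the
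identities also hold for the real parts and for the imaginary parts of
these polynomials. For one of the two choices, $R_0\circ\Theta\not\equiv0$.

Finally, $R_0(\Theta(q,\Phi(b)))$ is a nonzero polynomial in $(q,b)$. For
$b$ outside a proper algebraic set, it is a nonzero polynomial in $q$.
Wherever it does not vanish, \eqref{eq:general} determines the target.
\end{proof}

\section{Conclusion}

For rank-one least squares, no condition on the mask is needed for one
loss and gradient to identify a fixed target. Identification can fail only
when the target vanishes on a cycle of length divisible by four. For
generic targets, one call suffices in every polynomial model. Our decoders
can have exponential degree, and we make no claim of polynomial running
time; the worst-case hardness in \cite[Theorem~4.9]{ltl} still applies.
For tensors and for matrices of higher rank, it remains to describe the
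exceptional targets.

\appendix
\section{Zeros of polynomials at spread queries}

We record the Schwartz--Zippel lemma \cite{schwartz} in the form used
above.

\begin{lemma}\label{lem:grid}
A nonzero complex polynomial of total degree at most $d$ vanishes at an
$N$-spread query with probability at most $d/N$.
\end{lemma}
\begin{proof}
Use induction on the number of variables. Let $a$ be the degree in the
last variable. The corresponding leading coefficient has degree at most
$d-a$, so it vanishes with probability at most $(d-a)/N$. If it does not
vanish, at most $a$ values of the last variable are zeros, and they have
total probability at most $a/N$.
\end{proof}

\end{document}
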